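# Arrays of recanting twins: a converse to the sharp null criterion under independent errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Recanting twin effects are identified under intermediate confounding, and they vanish when no individual has an effect along the path of interest. The converse fails, because individual effects can cancel. We determine all the restrictions that this sharp null places on the data. The setting is a binary exposure in an arbitrary acyclic graph with independent errors, and any effect defined by feeding independent twins to some of the edges. Mediators may take values in general spaces, and may have unrecorded components that leave the conditional distributions of the recorded variables unchanged.

We replace the single twin by an array in which each value is shared among several recipients. The data are compatible with the sharp null if and only if the array of outcomes, together with the variables not downstream of the exposure, has the same distribution at both exposure levels. The two array distributions also determine all sharp bounds on the distribution of individual effects. For categorical variables and a fixed graph there is a dichotomy. If the downstream mediators are causally ordered, the smallest possible proportion of affected individuals is computable in polynomial time, and a trial can estimate it with a sample size that depends only on the numbers of levels of the other variables. Otherwise, deciding compatibility is equivalent to graph isomorphism, and no such trial exists.

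## 1 Introduction

Mediation analysis asks whether an exposure changes an outcome through a given mechanism. The question concerns individuals, whereas the data describe a population. Natural path-specific effects average an individual-level contrast, but they are not identified when a path passes through a recanting witness (Avin et al., 2005). Miles (2023) showed that a popular substitute, the randomized interventional indirect effect, can be non-null when nobody has an indirect effect. He proposed the *sharp null criterion*: a measure should vanish whenever the mechanism is absent in every individual.

Díaz (2024) and Vo et al. (2024) obtained identified path-specific effects that meet a path-specific version of this criterion. They replace the witness, on one edge, by an independent draw called its recanting twin. A non-null twin effect refutes the corresponding sharp null. A null twin effect settles nothing, since opposite individual effects may cancel. This leaves open what else the sharp null implies, and whether some other analysis could detect a mechanism that twins miss.

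Related work answers neighboring questions. Levis and Bonvini (2026) bound mean natural effects through a recanting witness by optimal transport. Kwon and Roth (2026) test the sharp null of full mediation. Dawid et al. (2024) use chains of mediators to bound probabilities of causation. We know of no earlier description of all implications of an individual-level null in a general graph.

This paper gives one. The model has independent errors and allows mediators to have unrecorded components (Definition 1). There are three contributions.

First, we prove a converse to the sharp null criterion. Once a value may be shared by several recipients, twin contrasts capture every implication of the sharp null. If they all vanish, some model reproduces the data and has no affected individual (Theorem 1).

Second, the same twin arrays determine the whole identified set for the distribution of individual effects. An experimenter who can transfer the downstream mediators between subjects gains no identifying information by also measuring them (Theorem 2).

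Finally, for categorical variables, the difficulty of the problem is decided by the graph. Ordered mediators admit an explicit sharp bound. Two unordered mediators make the question equivalent to graph isomorphism (Theorems 3 and 4).

The main tool is a uniqueness theorem for random arrays indexed by a directed acyclic graph (DAG). For row-column exchangeable arrays, uniqueness is due to Hoover (1979); see Kallenberg (2005, Chapter 7) and, for graph limits, Borgs et al. (2010). Austin and Panchenko (2014) and Jung et al. (2021) proved the existence of representations for arrays indexed by trees and DAGs. We prove a uniqueness statement whose maps respect the causal order, which is what lets us build a structural model from them.

Several other ideas are borrowed. Testing a Markov process by copying its states goes back to Larsen and Skou (1991). Our arrays are inflations in the sense of Wolfe et al. (2019), who use them for a different problem, compatibility with a latent-variable graph. The recursion in Section 5 is a version of the nested distance of Pflug and Pichler (2012), and transport along a DAG is studied by Cheridito and Eckstein (2023).

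Section 2 gives the model and Section 3 defines twin arrays. Section 4 contains the identification results, and Section 5 treats estimation and computation. Section 6 is an example and Section 7 a discussion. Proofs are in the Appendix.

## 2 Preliminaries

Consider a finite DAG whose nodes are a binary exposure $A$ without parents, some mediators, and an outcome $Y$ without children. All statements are conditional on a value of the baseline covariates, which we suppress. The variable $X_v$ recorded at node $v$ takes values in a standard Borel space.

For $v\ne A$, let $K_v(\cdot\mid x_{\mathrm{pa}(v)})$ be the distribution of $X_v$ when its parents are set to $x_{\mathrm{pa}(v)}$. We treat $K=(K_v)$ as the available information. When the variables are categorical and all cells have positive probability, $K$ consists of the observed conditional distributions.

**Definition 1 (Compatible model).** A structural causal model has equations
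$$(X_v,R_v)=f_v\big((X_w,R_w)_{w\in\mathrm{pa}(v)},U_v\big),$$
with Borel functions $f_v$ and independent uniform errors $U_v$. Here $R_v$ is an unrecorded component, absent for $A$ and $Y$. The model is *compatible* with $K$ if, for every input $(x_w,r_w)_{w\in\mathrm{pa}(v)}$, the output $X_v$ has distribution $K_v(\cdot\mid x_{\mathrm{pa}(v)})$. Let $\mathcal M(K)$ be the set of compatible models. A model is *fully recorded* if it has no components $R_v$.

The unrecorded components create no confounding. They allow for the fact that a measurement rarely exhausts the state of a mediator. Section 4.2 considers what happens when they are excluded.

A *trial* proceeds in steps, which may be chosen adaptively. In each step the investigator selects a node $v$, sets its parents in a new subject, and obtains an independent draw from $K_v$. A value drawn earlier can be passed to later subjects without being examined, as in a transplant. All models in $\mathcal M(K)$ give the same distribution to the recorded data of any trial.

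**Definition 2 (Cut).** A *cut* is a set of edges, with a distribution $\nu_e$ for each edge $e$ in the set. The head of $e$ receives an independent draw $T_e\sim\nu_e$, called a *twin*, in place of the value of the tail. Uncut edges leaving $A$ carry the value $a$. The resulting outcome is $Y_a$. The same errors and twins are used for $a=0$ and $a=1$.

The unrecorded component of a twin may be generated from $T_e$ and fresh randomness in any way. Trials may include draws of twins.

In the graph of Vo et al. (2024), with intermediate confounder $Z$ and mediator $M$, let $T(a)$ be a draw from the distribution of $Z(a)$. Their four path-specific effects are $\psi_{P_j}=\mathsf E(Y_1-Y_0)$ for the following cuts.

| Path | Cut edges | $Y_a$ |
|---|---|---|
| $P_1:A\to Y$ | $A\to Z,\ A\to M$ | $Y(a,Z(1),M(1,Z(1)))$ |
| $P_2:A\to Z\to Y$ | $A\to Y,\ A\to M,\ Z\to M$ | $Y(0,Z(a),M(1,T(1)))$ |
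| $P_3:A\to Z\to M\to Y$ | $A\to Y,\ A\to M,\ Z\to Y$ | $Y(0,T(0),M(1,Z(a)))$ |
| $P_4:A\to M\to Y$ | $A\to Y,\ A\to Z$ | $Y(0,Z(0),M(a,Z(0)))$ |

Cuts also yield total effects, controlled direct effects, and natural path-specific effects without a recanting witness.

For a given cut, the *sharp null* and the *smallest affected proportion* are
$$H_0:\ Y_1=Y_0\ \text{almost surely},\qquad \lambda=\inf_{\mathcal M(K)}\mathsf P(Y_1\ne Y_0).$$

## 3 Path-analysis with arrays of twins

Form the *cut graph* by replacing each cut edge with an edge from a new parentless node holding its twin. Discard the nodes that no longer lead to $Y$. A node is *active* if it descends from $A$ in this graph. The other nodes besides $A$, including the twins, are *fixed*. We assume that $Y$ is active.

Let $V$ be the set of active and fixed nodes. Write $\mathrm{an}(v)$ for the strict ancestors of $v$ within $V$, and $\mathrm{An}(v)=\mathrm{an}(v)\cup\{v\}$. For a twin, $K_v$ means $\nu_e$.

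**Definition 3 (Twin array).** Fix $a$. For each $v\in V$ and each index $j\in\{0,1,\dots\}^{\mathrm{An}(v)}$, create a copy $X_v[j]$. Its parents are the copies indexed by the restrictions of $j$, and the value $a$ if $A\to v$ is uncut. Generate the copies in causal order, independently given the earlier copies, using $K_v$. Let $\mathcal L_a$ be the joint distribution of all copies of $Y$ and of the fixed nodes.

The active mediators are not part of $\mathcal L_a$. For $P_3$, ignoring the constant twins, the array is
$$Z[i]\sim K_Z(\cdot\mid a),\qquad M[i,j]\sim K_M(\cdot\mid1,Z[i]),$$
$$T[k]\sim K_Z(\cdot\mid0),\qquad Y[i,j,k,l]\sim K_Y(\cdot\mid0,T[k],M[i,j]).$$
Each donor's $Z$ goes to several recipients, and each recipient's $M$ is combined with several twins.

**Definition 4 (Twin contrast).** Let $g$ be a Borel function, with values in $[0,1]$, of $r\ge1$ copies of $Y$ and finitely many copies of fixed nodes. Then $\Delta(g)=\int g\,d\mathcal L_1-\int g\,d\mathcal L_0$ is a *twin contrast of order $r$*.

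Twin contrasts are identified from $K$, and for categorical variables they are polynomials in its entries. When $Y\in[0,1]$, the recanting twin effects are contrasts of order one.

## 4 Identification of the implications of the sharp null

### 4.1 General graphs and state spaces

**Theorem 1 (Converse to the sharp null criterion).** For any DAG, kernels $K$ and cut, the following are equivalent:

1. Some model in $\mathcal M(K)$ satisfies $H_0$.
2. $\lambda=0$.
3. Every twin contrast vanishes, that is, $\mathcal L_0=\mathcal L_1$.

Moreover, $\lambda\ge|\Delta(g)|/r$ for every contrast of order $r$.

The substance is that (3) implies (1). Equality of two distributions produces a model with independent errors in which no individual is affected. That model also reproduces the kernels of the active mediators, although these do not appear in the arrays being compared.

The arrays retain all the information away from the null as well.

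**Theorem 2 (Twin arrays determine the identified set).** Let $K$ and $K'$ be kernels for the same graph and cut, possibly with different state spaces for the active mediators. Suppose they have the same $\mathcal L_0$ and the same $\mathcal L_1$. Then the set of joint distributions of $(Y_0,Y_1)$ is the same over $\mathcal M(K)$ as over $\mathcal M(K')$.

For example, the sharp bounds on the proportion harmed along a path, and on the variance of the individual path effect, are functions of $(\mathcal L_0,\mathcal L_1)$.

### 4.2 Fully recorded mediators

Unrecorded components cannot always be dropped from Theorem 1. Take the graph $A\to Z\to M\to Y$, $A\to Y$, with no cut. Let $Z$ be Bernoulli$(0.1)$ at both exposure levels, let $M$ be a fair coin at both levels of $Z$, and let $Y=A\oplus M$, with addition modulo 2.

In a fully recorded model, $Z(0)=Z(1)$ for at least 80% of individuals, and all of these are affected. If instead $R_Z=A$ and $M$ equals $R_Z$ plus a fair coin, nobody is affected. A refutation of $H_0$ would therefore rest on the assumption that $Z$ has been recorded in full.

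In two important cases this assumption adds nothing. The first is the original recanting twin setting. Write $\mathrm{OT}(p,p';c)$ for the minimum expected cost $c$ over couplings of $p$ and $p'$.

**Proposition 1.** Let $Z$ and $M$ be categorical and $Y$ binary. For each of $P_1,\dots,P_4$, a fully recorded model attains $\lambda$, so Theorem 1 holds within fully recorded models. For $P_3$, with $\mu(a,z,m)=K_Y(1\mid a,z,m)$,
$$\begin{aligned}
\lambda&=\mathrm{OT}\big(K_Z(\cdot\mid0),K_Z(\cdot\mid1);c_Z\big),\\
c_Z(z,z')&=\mathrm{OT}\big(K_M(\cdot\mid1,z),K_M(\cdot\mid1,z');c_M\big),\\
c_M(m,m')&=\sum_tK_Z(t\mid0)\,|\mu(0,t,m)-\mu(0,t,m')|.
\end{aligned}\tag{1}$$

The second case is that of continuous mediators in any graph.

**Proposition 2.** Let $Y$ be categorical and let all mediators take values in $[0,1)$. Suppose the mediator kernels, and the twin distributions on edges leaving mediators, have bounded densities. Consider a trial with a fixed number of steps, in which every mediator input is an earlier draw of that mediator or, on a cut edge, a draw of its twin.

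Suppose the trial rejects with probability at most $\alpha$ in every fully recorded model satisfying $H_0$, with arbitrary kernels on these spaces. If $\mathcal L_0=\mathcal L_1$ under $K$, then it rejects with probability at most $\alpha$ under $K$.

## 5 Estimation and testing based on twin arrays

Theorem 1 gives a test that needs no smoothness conditions. Choose a sequence $g_1,g_2,\dots$ as in Definition 4 that determines array distributions, with orders $r_1,r_2,\dots$. At each exposure level, generate $m$ independent replicates of the finite part of the array used by $g_1,\dots,g_m$. Let $\hat\Delta(g_k)$ be the difference of sample means, and set
$$\hat\lambda_\alpha=\max_{k\le m}\frac1{r_k}\left\{|\hat\Delta(g_k)|-\sqrt{\log(2^{k+1}/\alpha)/m}\right\}.$$

By Hoeffding's inequality and a union bound, $\hat\lambda_\alpha\le\lambda$ with probability at least $1-\alpha$. Rejecting when $\hat\lambda_\alpha>0$ thus has level $\alpha$. If $\lambda>0$, some $\Delta(g_k)$ is nonzero and the power tends to one. If $\lambda=0$, Theorem 1 shows that no test valid over the models of Definition 1 has power above $\alpha$.

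The cost of detection depends on the graph. In the rest of this section all variables are categorical, and the graph and the set of cut edges are held constant. Computational statements refer to kernels and twin distributions given as tables of rational numbers, with zeros allowed.

### 5.1 Ordered mediators

Call the cut *ordered* if, of any two active nodes, one is an ancestor of the other in the cut graph. The four cuts in Section 2 are ordered. In an ordered cut we can list $V$ in a causal order $w_1,\dots,w_L=Y$ such that the predecessors of each active node are exactly its ancestors.

A *history* at stage $k$ is $h=(a,x_{w_1},\dots,x_{w_k})$. Write $hx$ for its extension by $x$. For two histories that agree at the fixed nodes, put $d_L(h,h')=1\{y\ne y'\}$ and
$$d_{k-1}(h,h')=\begin{cases}\sum_xK_{w_k}(x\mid h)\,d_k(hx,h'x),&w_k\text{ fixed},\\[3pt]
\mathrm{OT}\big(K_{w_k}(\cdot\mid h),K_{w_k}(\cdot\mid h');\,(x,x')\mapsto d_k(hx,h'x')\big),&w_k\text{ active}.\end{cases}\tag{2}$$

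**Theorem 3.** Suppose the variables are categorical and the cut is ordered.

1. We have $\lambda=d_0(0,1)$. This value is attained in $\mathcal M(K)$ and is computable in polynomial time.
2. Suppose $Y$ and each fixed node, including each twin, take at most $q$ values. For every $\epsilon>0$, some trial estimates $\lambda$ with mean absolute error at most $\epsilon$, using a number of subjects that depends only on $\epsilon$, $q$ and the graph. The trial never examines an active mediator.

### 5.2 Unordered mediators

**Theorem 4.** Suppose the variables are categorical and the cut is not ordered.

1. Deciding whether $\mathcal M(K)$ contains a model satisfying $H_0$ is equivalent to graph isomorphism under polynomial-time Turing reductions.
2. For all large $N$, there is a class of kernels with binary $Y$, constant fixed nodes and at most $2N^2$ levels per mediator, with the following property. Any trial that rejects with probability at most $1/3$ when $\lambda=0$, and at least $2/3$ when $\lambda\ge0.49$, needs at least $N$ subjects.

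Unordered cuts already occur in the graph of Vo et al. (2024). Cutting only $Z\to M$, to study $P_1$, $P_2$ and $P_4$ together, leaves $Z$ and $M$ unordered. By part 1 and the algorithm of Babai (2016), compatibility can still be decided in quasipolynomial time.

## 6 Illustrative example

Let $Z\in\{-1,0,1\}$ have probabilities $(0.05,0.9,0.05)$ under $A=0$ and $(0.45,0.1,0.45)$ under $A=1$. Let $M$ be Bernoulli$(0.5+0.4Z)$ and let $Y$ be Bernoulli$(0.1+0.8M)$.

Then $A$ is independent of $(M,Y)$. The total effect, the four recanting twin effects and the four natural path-specific effects are all zero.

Now give one donor's $Z$ to two recipients, and let $g$ be the product of the two resulting outcomes. Since $\mathsf E(Y\mid Z)=0.5+0.32Z$, the contrast for $P_3$ is $\Delta(g)=0.8\times0.32^2\approx0.082$. The sharp null is refuted. Formula (1) gives $\lambda=0.8\times0.32=0.256$, so more than a quarter of the population has an effect along $A\to Z\to M\to Y$.

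No fixed order suffices in general. Let $M$ be Bernoulli$(Z)$ and $Y=M$, where $Z(0)$ and $Z(1)$ have different distributions on $[0,1]$ with the same first $r$ moments. All contrasts of order at most $r$ vanish, but one of higher order does not.

## 7 Discussion

Recanting twins were introduced as one way to obtain an identified quantity that respects a sharp null. In the model of Definition 1, their replicated version is exhaustive: whatever refutes that null is visible in a twin contrast.

The results have three limits. They rely on independent errors, which is a cross-world assumption. They concern effects defined by a cut, and so do not cover natural effects through a recanting witness. For discrete mediators outside Proposition 1, an analyst who assumes full recording may be able to refute more, as Section 4.2 shows.

The sample size in Theorem 3 is finite but may be very large, and its optimal order is open. So is efficient estimation of higher-order contrasts from observational data with continuous covariates.

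## Appendix A Proofs

We use two standard facts about standard Borel spaces. Regular conditional distributions exist, and every kernel can be sampled by a Borel function of its argument and one uniform variable.

### A.1 Uniqueness of array representations

A *system* is a family $F=(F_v)_{v\in V}$ of Borel functions on $[0,1]^{\mathrm{An}(v)}$, with values in standard Borel spaces. Take independent uniform variables $U_v[j]$, indexed as in Definition 3. The *array* of $F$ has entries
$$F_v[j]=F_v\big((U_w[j|_{\mathrm{An}(w)}])_{w\in\mathrm{An}(v)}\big).$$

**Lemma 1.** Suppose the arrays of $F$ and $F'$ have the same distribution. Write $\omega_v=(u_v,\tilde u_v)\in[0,1]^2$. There are Borel functions $\Phi_v(\omega_{\mathrm{An}(v)})\in[0,1]$ such that:

(a) for every $\omega_{\mathrm{an}(v)}$, the value $\Phi_v$ is uniform when $\omega_v$ is uniform;

(b) $F_v(\Phi(\omega))=F'_v(u)$ for every $v$ and almost every $\omega$.

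*Proof.* Call $D\subseteq V$ *ancestral* if it contains the ancestors of its elements. The *type* of an index $(v,j)$ is the ancestral set
$$t(v,j)=\{w\in\mathrm{An}(v):j\text{ vanishes on }\mathrm{An}(w)\}.$$
Let $B_D$ collect the uniform variables of type $D$, and let $\xi_D$ collect the array entries of type $D$. Put
$$\mathcal G_D=\sigma(B_{D'}:D'\subseteq D),\qquad\mathcal F_D=\sigma(\xi_{D'}:D'\subseteq D).$$
Restricting an index can only shrink its type, so $\mathcal F_D\subseteq\mathcal G_D$. A subscript $<D$ will refer to all ancestral proper subsets of $D$.

*Step 1: resampling outside $D$.* Fix $D$ and $n\ge1$. Let $s_n$ be the injection that sends $0$ to $n$, fixes $1,\dots,n-1$, and adds one to each $k\ge n$. Obtain $j^{(n)}$ from $j$ by applying $s_n$ at every coordinate $w$ such that $w\notin D$, $\mathrm{an}(w)\subseteq D$, and $j$ vanishes on $\mathrm{an}(w)$.

Coordinates in $D$ are unchanged, so this map is injective. It commutes with restriction to the sets $\mathrm{An}(w)$. Every node outside $D$ is, or descends from, a minimal node outside $D$, and therefore
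$$t(v,j^{(n)})=t(v,j)\cap D.$$

For a function $\eta$ of the uniform variables, let $\tau_n\eta$ be the result of substituting $U_v[j^{(n)}]$ for each $U_v[j]$. The operator $\tau_n$ preserves distributions and products, and it sends $F_v[j]$ to $F_v[j^{(n)}]$. Hence it sends $\mathcal F_{D'}$-measurable functions to $\mathcal F_{D'\cap D}$-measurable functions, and likewise for $\mathcal G$. For bounded $\eta$,
$$\mathsf E(\eta\,\tau_n\eta)\longrightarrow\mathsf E\{\mathsf E(\eta\mid\mathcal G_D)^2\}.\tag{3}$$

To see this, first let $\eta$ depend on finitely many variables, and let $n$ exceed all their index values. Those of type contained in $D$ are unchanged. Each of the others acquires a coordinate equal to $n$, and so is replaced by a fresh variable. Thus (3) holds with equality. The general case follows by approximation in $L^2$.

*Step 2: the lower entries are sufficient.* We claim that, for ancestral sets $D_1,\dots,D_k$ and bounded $\mathcal F_V$-measurable $\varphi$,
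$$\mathsf E(\varphi\mid\mathcal G_{D_1}\vee\dots\vee\mathcal G_{D_k})=\mathsf E(\varphi\mid\mathcal F_{D_1}\vee\dots\vee\mathcal F_{D_k}).\tag{4}$$
We use the duplication argument familiar from box norms (Gowers, 2007). Let $\zeta$ be $\varphi$ minus the right side of (4). If (4) fails, a monotone class argument gives bounded $\mathcal G_{D_l}$-measurable $g_l$ with $\mathsf E(\zeta\prod_lg_l)\ne0$.

Fix $r$ and put $\eta=\zeta\prod_{l\ne r}g_l$. Then $\mathsf E(\eta\mid\mathcal G_{D_r})$ is not zero. By (3) with $D=D_r$, for some $n$,
$$\mathsf E\Big(\zeta\cdot\tau_n\zeta\cdot\prod_{l\ne r}g_l\,\tau_ng_l\Big)\ne0.$$
Replace $g_r$ by $\tau_n\zeta$, which is $\mathcal F_{D_r}$-measurable. Replace each other $g_l$ by $g_l\,\tau_ng_l$. This function is $\mathcal G_{D_l}$-measurable, and it is $\mathcal F_{D_l}$-measurable if $g_l$ was.

After doing this for $r=1,\dots,k$, every $g_l$ is $\mathcal F_{D_l}$-measurable and the expectation is still nonzero. This contradicts the definition of $\zeta$, and proves (4).

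Let $Q_D$ be the conditional distribution of $\xi_D$ given $\xi_{<D}$. It depends only on the distribution of the array, so it is common to $F$ and $F'$. Applying (4) to the proper ancestral subsets of $D$ gives, for both systems,
$$\xi_D\mid B_{<D}\ \sim\ Q_D(\cdot\mid\xi_{<D}).\tag{5}$$
For $D=\varnothing$ this holds trivially.

*Step 3: coupling the blocks.* Start with blocks $B'_D$ and entries $\xi'_D$ for $F'$. Take further independent uniforms $E_D$, and put $\Theta_D=(B'_D,E_D)$. Let $b_D$ sample from the conditional distribution of $B_D$ given $(B_{<D},\xi_D)$ in an array of $F$. In an order extending inclusion, define new blocks
$$B_D=b_D(B_{<D},\xi'_D,E_D).$$
Thus $B_D$ is a function of $(\Theta_{D'})_{D'\subseteq D}$. We show by induction that:

(i) $B_D$ consists of independent uniforms, and is independent of $(\Theta_{D'})_{D'\ne D}$;

(ii) the entries $\xi_D$ computed by $F$ from the new blocks equal $\xi'_D$ almost surely.

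By (i) for the earlier sets, $B_{<D}$ has the correct product distribution. By (5) for $F'$, the distribution of $\xi'_D$ given $\Theta_{<D}$ is $Q_D(\cdot\mid\xi'_{<D})$. By (ii) and by (5) for $F$, this is the distribution of $\xi_D$ given $B_{<D}$ in an array of $F$.

Consequently, given $\Theta_{<D}$, the pair $(\xi'_D,B_D)$ has the distribution that $(\xi_D,B_D)$ has given $B_{<D}$ in an array of $F$. This proves (ii). It also shows that $B_D$ is uniform and independent of $\Theta_{<D}$. The variables $\Theta_{D'}$ with $D'\not\subseteq D$ are independent of $(\Theta_{<D},\Theta_D)$, so (i) follows.

*Step 4: assigning the blocks to nodes.* Assign each nonempty $D$ to one of its maximal elements. The set $\mathrm{An}(v)$ is necessarily assigned to $v$. The variables $\Theta_D$ assigned to $v$ form a countable family of independent uniforms. One of them is $u_v=U'_v[0]$, where $0$ is the zero index. Generate the others from a single uniform $\tilde u_v$.

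The new variable $U_v[0]$ belongs to $B_{\mathrm{An}(v)}$, so it is a function of $\Theta_\varnothing$ and $\omega_{\mathrm{An}(v)}$. By (i), it is uniform and independent of $(\Theta_\varnothing,\omega_{\mathrm{an}(v)})$. By (ii), $F_v[0]=F'_v[0]$ almost surely.

By Fubini's theorem we can fix a value of $\Theta_\varnothing$ at which these properties persist. Let $\Phi_v$ be the resulting function $U_v[0]$. Then (b) holds, and (a) holds outside a Borel null set of values $\omega_{\mathrm{an}(v)}$. On that set, redefine $\Phi_v=u_v$. ∎

### A.2 Proof of Theorems 1 and 2

In this section, systems are constant at the active mediators, so their arrays can be compared with $\mathcal L_a$. Call $(F^0,F^1)$ a *matching pair* if the array of $F^a$ has distribution $\mathcal L_a$, and $F^0_v=F^1_v$ at every fixed node.

**Lemma 2.** The joint distributions of $(Y_0,Y_1)$ over $\mathcal M(K)$ are exactly those of $(F^0_Y(U),F^1_Y(U))$, where $(F^0,F^1)$ is a matching pair and $U$ is uniform on $[0,1]^V$.

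*Proof.* Take a compatible model, and generate each twin from its own uniform error. For $v$ fixed or equal to $Y$, let $F^a_v$ express the recorded value under $a$ as a function of the errors. These functions do not depend on $a$ at fixed nodes.

Run the structural equations on an array of errors. Given all earlier copies, including their unrecorded parts, the recorded copies of $v$ are independent with distributions $K_v$. The array of $F^a$ therefore has distribution $\mathcal L_a$, and the pair is matching.

Conversely, let $(F^0,F^1)$ be a matching pair. Choose $k_v$ such that $k_v(x,U_v)\sim K_v(\cdot\mid x)$ for every $x$. Let $x^a_v(u)$ be the solution of these equations in the cut graph, with exposure $a$ and errors $u$. Its values at $Y$ and the fixed nodes form a system with array distribution $\mathcal L_a$. Lemma 1 gives maps $\Phi^a$ such that, almost surely,
$$x^a_v(\Phi^a(\omega))=F^a_v(u)\qquad\text{for }v\text{ fixed or }v=Y.\tag{6}$$

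We now define a model on the original graph. Discarded nodes use $k_v$ directly. Every other node $v\ne A$ has an error containing $\omega_v$, and acts as follows.

- For each cut edge $e$ into $v$, it uses further independent randomness to draw $\omega_e$ from the uniform distribution conditioned on $F^0_e(u_e)$ being the recorded input on $e$.
- It reads the remaining coordinates of $\omega_{\mathrm{an}(v)}$ from the unrecorded components of its uncut parents. If active, it reads $a$ from $A$ or from an active parent, along an uncut edge. Each item is read from one designated parent.
- It outputs $X_v=k_v(x_{\mathrm{pa}(v)},\Phi^a_v(\omega_{\mathrm{An}(v)}))$, using $a=0$ if it is fixed.
- Unless $v=Y$, it stores $\omega_{\mathrm{An}(v)}$ in $R_v$, together with $a$ if it is active.

The errors are independent. By Lemma 1(a), the second argument of $k_v$ is uniform for every input. The model is therefore in $\mathcal M(K)$.

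Under the cut, the variables $\omega_v$, $v\in V$, are independent and uniform, and they are the same for both $a$. We check in causal order that the recorded value of $v$ under $a$ is $x^a_v(\Phi^a(\omega))$ almost surely.

For a twin, this follows from $T_e=F^0_e(u_e)=F^1_e(u_e)$ and (6). For another fixed node, the construction gives $x^0_v(\Phi^0(\omega))$. This equals $x^1_v(\Phi^1(\omega))$ by (6), because $F^0_v=F^1_v$. For an active node it is immediate from the construction. Taking $v=Y$ in (6) gives $Y_a=F^a_Y(u)$. ∎

*Proof of Theorem 2.* The set of matching pairs depends only on $(\mathcal L_0,\mathcal L_1)$. Apply Lemma 2. ∎

*Proof of Theorem 1.* For a compatible model, build the arrays of its matching pair from the same uniforms. The fixed entries agree, and each outcome entry differs with probability $\mathsf P(Y_0\ne Y_1)$. A union bound gives $|\Delta(g)|\le r\,\mathsf P(Y_0\ne Y_1)$. This proves the inequality, and shows that statement 2 implies statement 3. Statement 1 clearly implies statement 2.

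If $\mathcal L_0=\mathcal L_1$, take any system $F$ with this array distribution. Then $(F,F)$ is a matching pair, and Lemma 2 gives a compatible model with $Y_0=Y_1$ almost surely. ∎

### A.3 Proof of Theorem 3

*Part 1.* In a compatible model, condition on the errors of $w_1,\dots,w_{k-1}$. The two values of $X_{w_k}$ then form a coupling of the two kernels in (2), and they are equal if $w_k$ is fixed. Backward induction gives $\mathsf P(Y_0\ne Y_1)\ge d_0(0,1)$.

To attain the bound, let $R_v$ store the values of $\mathrm{An}(v)$ under both exposure levels, and also $a$ if $v$ is active. Fixed nodes sample from their kernels. An active node knows both histories, because all its predecessors are ancestors. It draws a pair from the optimal coupling in (2) and outputs coordinate $a$. If its recorded inputs disagree with history $a$, it samples directly from $K_v$ instead.

This model is compatible, and the disagreement never occurs under the cut, so equality holds. For a given graph, (2) consists of a bounded number of rounds, each with polynomially many linear programs.

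*Part 2.* Define compact metric spaces $(\mathcal S_k,\rho_k)$ of diameter at most one, and summaries $\sigma_k(h)\in\mathcal S_k$, backwards in $k$. Let $\mathcal S_L$ be the range of $Y$ with the discrete metric, and let $\sigma_L(h)=y$.

- If $w_k$ is active, $\mathcal S_{k-1}$ is the set of distributions on $\mathcal S_k$, with metric $\mathrm{OT}(\cdot,\cdot;\rho_k)$. The summary is the distribution of $\sigma_k(hX)$ for $X\sim K_{w_k}(\cdot\mid h)$.
- If $w_k$ is fixed, $\mathcal S_{k-1}$ is the product of one copy of $\mathcal S_k$ per level, with the maximum metric. The summary is $(\sigma_k(hx))_x$.

These spaces do not depend on the levels of the active mediators.

For each $a$, grow a tree of histories. Draw $n$ independent children at each active node, and take all levels at each fixed node. Evaluating (2) and the summaries with equal weights on the sampled children gives $\hat d_0(0,1)$ and $\hat\sigma_k$. This uses only the tree structure and the values of $Y$ and the fixed nodes.

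Suppose first that the fixed kernels are known. Recursion (2) can also compare a sampled history with a true one having the same fixed coordinates. By induction it satisfies the triangle inequality, because couplings can be glued. It is also bounded by the $\rho_k$-distance between summaries, because a coupling of summaries lifts to a coupling of values. Hence
$$|\hat d_0(0,1)-\lambda|\le\sum_a\rho_0(\hat\sigma_0(a),\sigma_0(a)).$$

Let $\epsilon_k=\sup_h\mathsf E\,\rho_k(\hat\sigma_k(h),\sigma_k(h))$, so that $\epsilon_L=0$. At a fixed node, $\epsilon_{k-1}\le q\epsilon_k$. At an active node, partition $\mathcal S_k$ into $C_k(\delta)$ Borel sets of diameter at most $\delta$. Comparing empirical and true cell probabilities gives
$$\epsilon_{k-1}\le\epsilon_k+\delta+\sqrt{C_k(\delta)/n}.$$
Thus $\epsilon_0\to0$ uniformly in $K$ as $n\to\infty$.

Finally, the fixed kernels have boundedly many rows and columns, so they can be estimated uniformly. Replacing them by estimates changes (2) by at most the sum, over fixed nodes, of the largest total variation error in a row. ∎

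### A.4 Proof of Propositions 1 and 2

*Proposition 1.* Recursion (2) gives $\lambda$ for each path, and for $P_3$ it reduces to (1). Put $Y=1\{U_Y\le\mu(a,z,m)\}$. This couples every pair of outcome distributions optimally, which settles $P_1$. For $P_2$, also couple $Z(0)$ and $Z(1)$ optimally. For $P_4$, couple $M(0,z)$ and $M(1,z)$ optimally, independently across $z$.

For $P_3$, the cost $c_Z$ is a pseudometric. Some optimal coupling of $Z(0)$ and $Z(1)$ therefore leaves the common mass in place, and transports the rest between two disjoint sets of levels. Choose that transport at an extreme point of the transportation polytope. Its support is then a forest.

Generate the variables $M(1,z)$ along this forest, independently of $U_Z$, using the optimal coupling for $c_M$ on each edge. There are no cycles, so all these pairwise couplings hold at once. The resulting fully recorded model attains (1). ∎

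*Proposition 2.* We hide the unrecorded components in the fine digits of the mediators, in the spirit of Shah and Peters (2020). Start with the null model constructed in Section A.2. Give each mediator a fresh label $J_v$, uniform on $\{1,\dots,N\}$.

Divide $[0,1)$ into $b$ equal bins, and each bin into $N$ equal subintervals. For each mediator and bin, choose a uniform permutation $\pi$ of the subintervals and an independent uniform cyclic shift of each subinterval. Encode $(X_v,R_v)$ by a Borel injection into subinterval $\pi(J_v)$ of the bin containing $X_v$, followed by the shift.

For each realization of this code, define a fully recorded model. A node decodes its mediator inputs on uncut edges, using a default value if they are not codewords. It takes inputs on cut edges as they stand. It then applies its old mechanism and, if it is a mediator, encodes the output. This model satisfies $H_0$.

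Let the trial have $n$ steps. Except with probability $O(n^2/N)$, the labels in its steps are distinct. Average over the code and let $N\to\infty$. The data converge in total variation to those of a *blurred* trial, which reports each mediator as an independent uniform point in the bin of its underlying value. The blurred trial therefore rejects with probability at most $\alpha$.

Let $K^b$ be obtained by averaging the densities of $K$ over products of bins. Compare both the blurred trial and the trial under $K$ with the trial under $K^b$. An underlying value and its report lie in the same bin. So at each step the total variation error is at most the expected distance between $K_v(\cdot\mid x)$ and $K^b_v(\cdot\mid x)$, at the inputs $x$ actually used.

The mediator inputs are selected from finitely many tuples of distinct earlier draws. Each tuple has a density bounded uniformly in $b$. Both trials are thus within a constant multiple of $\sum_v\|K_v-K^b_v\|_{L^1}$ of the trial under $K^b$. This tends to zero as $b\to\infty$. ∎

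### A.5 Proof of Theorem 4

*The construction.* Let $u$ and $v$ be active nodes, neither an ancestor of the other. Let $\Gamma_0$ and $\Gamma_1$ be binary $N\times N$ matrices. Make all fixed nodes constant.

Node $u$ draws a uniform row $r$, and node $v$ draws a uniform column $c$. Each active mediator copies $a$, and any row or column drawn by an ancestor, from designated uncut parents. The outcome is $\Gamma_a(r,c)$. We claim that
$$\lambda=\min_{\pi,\pi'}N^{-2}\,\#\{(r,c):\Gamma_0(r,c)\ne\Gamma_1(\pi r,\pi'c)\},\tag{7}$$
where $\pi$ and $\pi'$ range over permutations.

The value is attained by letting $u$ and $v$ apply $\pi$ and $\pi'$ to their draws when $a=1$. Conversely, in any compatible model, condition on the errors of $\mathrm{An}(u)\cap\mathrm{An}(v)$. This set contains neither $u$ nor $v$. The pair of rows and the pair of columns are then independent, each with uniform margins. The disagreement probability is bilinear in two doubly stochastic matrices, so Birkhoff's theorem gives (7).

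*Hardness.* By (7), $\lambda=0$ exactly when the matrices agree up to row and column permutations. Take two graphs with equal numbers of vertices and of edges. Let $\Gamma_0$ and $\Gamma_1$ be their vertex–edge incidence matrices, padded with zeros to be square. Then $\lambda=0$ exactly when the graphs are isomorphic.

*Part 2.* We use a collision argument of the kind used in graph property testing (Fischer and Matsliah, 2008). Let $\Gamma_0$ have independent fair entries. Under a null prior, let $\Gamma_1$ be $\Gamma_0$ with uniformly permuted rows and columns. Under an alternative prior, let it be an independent copy. By (7) and Hoeffding's inequality, the alternative has $\lambda<0.49$ with probability at most $(N!)^2\exp(-2\cdot10^{-4}N^2)$, which tends to zero.

Only draws of $Y$ carry information about the matrices, and each reveals one entry. Couple the two priors so that newly requested entries receive the same fair bits, until two requested entries are matched by the hidden permutations. The trial run on these bits is independent of the permutations. With $n$ subjects, a match therefore has probability at most $n^2/(4N^2)$. If $n<N$, the average rejection probabilities differ by less than $1/4$, whereas they must differ by at least $1/3-o(1)$.

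*Reduction to graph isomorphism.* By Theorem 1 it suffices to decide whether $\mathcal L_0=\mathcal L_1$.

A *table* consists of finite sets $\Omega_v$ of assignments to $\mathrm{An}(v)$, closed under restriction. Each element has a label and a positive weight. An assignment to $\mathrm{an}(v)$ is *admissible* if its restriction to each $\mathrm{An}(w)$, $w\in\mathrm{an}(v)$, lies in $\Omega_w$. The weights of its extensions in $\Omega_v$ must sum to one. A table generates an array of labels as in Definition 3.

For each $a$, the assignments of positive probability form a table of polynomial size with array distribution $\mathcal L_a$. The weights come from $K_v$. The label is the recorded value at $Y$ and at fixed nodes, and is constant elsewhere.

An *isomorphism* of tables is a family of bijections $\Omega_v\to\Omega'_v$ that preserves labels, weights and restrictions. Testing for one is an isomorphism problem for colored directed graphs, which reduces to graph isomorphism.

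Let $x\ne\tilde x$ in $\Omega_v$ agree on $\mathrm{an}(v)$ and have the same label. Call them *interchangeable* if, for each strict descendant $w$ of $v$, there is a bijection between their extensions in $\Omega_w$, with the following properties. The bijections preserve labels and weights, commute with restrictions, and change coordinates only at $v$ and its descendants. This is again a colored graph isomorphism test, in which the elements to be left unchanged receive individual colors.

If $x$ and $\tilde x$ are interchangeable, delete $\tilde x$ and its extensions, and add the weight of $\tilde x$ to that of $x$. The bijections define a map from the old table onto the new one. It preserves labels and restrictions, and carries each conditional distribution to the corresponding one. So the array distribution is unchanged. After polynomially many tests and merges, the table is *reduced*, meaning that it has no interchangeable pair.

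Isomorphic tables have the same array distribution. It remains to prove the converse for reduced tables.

Represent two such tables by systems, couple them by Lemma 1, and run the coupling on an array of independent $\omega$'s. Almost surely this gives assignments $x[j]\in\Omega_v$ and $x'[j]\in\Omega'_v$, for all indices $j$ on $\mathrm{An}(v)$, with two properties. Their labels agree. Also, by Lemma 1(a) and the strong law, when $j_v$ alone varies, each extension occurs with limiting frequency equal to its weight. Fix such a realization.

We prove, in reverse causal order, that for indices $j,\tilde\jmath$ on $\mathrm{An}(v)$ that agree on $\mathrm{an}(v)$,
$$x[j]=x[\tilde\jmath]\iff x'[j]=x'[\tilde\jmath].\tag{8}$$
Assume (8) at all strict descendants of $v$. Suppose that $x'[j]=x'[\tilde\jmath]$, but that $x=x[j]$ differs from $\tilde x=x[\tilde\jmath]$.

Choose an index $s(y)$ with $x[s(y)]=y$ for every element $y$ of the first table, consistently with restriction, and with $s(x)=j$ and $s(\tilde x)=\tilde\jmath$. This can be done in causal order, because every extension occurs. The map $\theta(y)=x'[s(y)]$ preserves labels and restrictions. At any node satisfying (8), it maps the extensions of an admissible assignment bijectively onto the extensions of its image. There it also preserves weights, since these are limiting frequencies.

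We have $\theta(x)=\theta(\tilde x)$. Work through the descendants of $v$ in causal order. Each extension $y$ of $x$ determines a unique extension $\tilde y$ of $\tilde x$ with $\theta(\tilde y)=\theta(y)$ and with the same coordinates outside $v$ and its descendants. The construction is symmetric, so the maps $y\mapsto\tilde y$ are bijections. They preserve labels, weights and restrictions. Thus $x$ and $\tilde x$ are interchangeable, a contradiction. Exchanging the two tables proves the other direction of (8).

With (8) at every node, any such map $\theta$ is a weight-preserving bijection on extensions at every node. By induction in causal order, it is an isomorphism. Hence $\mathcal L_0=\mathcal L_1$ if and only if the two reduced tables are isomorphic. ∎
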